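# Two-Sample Tests from Nonconvergent Nearest-Neighbor Divergence Estimates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the $k$-nearest-neighbor estimate of the Kullback-Leibler divergence when $k$ is a fixed fraction of the sample size $n$. This estimate does not converge to the divergence, but Pérez-Cruz proposed it, with $k=n/2$, as a two-sample statistic. We ask which fractions, or which weighted averages of fractions, give a consistent test. First, we show that no single fraction does, even after symmetrization: there are fixed alternatives against which the power tends to zero. Second, we show that for symmetrized averages the answer depends on the dimension $d$. For $d\le2$, every bounded nonincreasing weight gives a consistent test. For $d=3$, the consistent weights form a segment of affine functions, which we determine. For $d\ge4$, only the uniform weight is consistent, and the estimate then converges to a squared maximum mean discrepancy with logarithmic kernel.

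## 1 Introduction

The Kullback-Leibler divergence is positive whenever two distributions differ, so its estimates are natural two-sample statistics. The $k$-nearest-neighbor ($k$-nn) estimate comes from [17, 12]. Conditions for its consistency are given in [5] and its convergence rates in [19]. Weighted averages over $k$ are used in [13, 4] to cancel bias. All these results concern $k=o(n)$, as do the consistency results for tests that count neighbor labels [9, 11, 3].

Pérez-Cruz [14] suggested a different regime. He observed that for $k=n/2$ the estimate has the wrong limit but a small variance, and he reported performance comparable to the maximum mean discrepancy (MMD) test [8]. A wrong limit is harmless for testing if it is still positive for every pair of distinct distributions. To our knowledge, nobody has asked when this is so.

We answer this question for averages over the fraction $\alpha=k/n$ that give weight $O(u)$ to $(0,u]$. Without symmetrization, every such average has a negative limit for some pair. With symmetrization, a single fraction still fails, and we obtain the following trichotomy.

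| Dimension | Weight densities $w$ on $(0,1)$ that give a consistent test |
|---|---|
| $d\le2$ | all bounded nonincreasing $w$, among others |
| $d=3$ | exactly the affine $w$ with $0\le w(1)\le\kappa\,w(0)$ |
| $d\ge4$ | only $w\equiv1$ |

The constant $\kappa\in[2,1+\pi/2]$ is given in (17). As a by-product, we find all $k$, $d$ and sample sizes for which the symmetrized estimate always has a nonnegative mean.

Two earlier results are closest to ours. For $w\equiv1$ the limit is a multiple of the logarithmic energy of Aslan and Zech [2], which is a scale mixture of squared Gaussian MMDs and is known to be positive [10]. Robert and Vargas [15, Lemma 3.2] proved that $\log^+(r/|x-y|)$ is positive definite for constant $r$ if and only if $d\le3$. Our problem leads to this kernel with a radius that depends on $x$ and on the distribution, and dimensions two and three then behave differently. The tools are classical: the energy method for Darboux's equation [7], and the diagonalization by Mellin transform and spherical harmonics used for Hardy inequalities [18].

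Section 2 computes the limit and proves the negative results common to all dimensions. Section 3 treats $d\le2$ and Section 4 treats $d\ge3$. Section 5 contains two examples, and Section 6 lists what remains open.

## 2 Divergence Estimation with Linearly Growing $k$

Take $n$ i.i.d. points $x_i$ from $P$ and, independently, $m$ i.i.d. points from $Q$, all in $\mathbb R^d$. The estimate is

$$\widehat D_k(P\|Q)=\frac dn\sum_{i=1}^n\log\frac{s_k(x_i)}{r_k(x_i)}+\log\frac m{n-1},\tag{1}$$

where $r_k(x_i)$ and $s_k(x_i)$ are the Euclidean distances from $x_i$ to its $k$-nn in the rest of the first sample and in the second sample. Until Section 5 we take $m=n$.

We call $(P,Q)$ a *regular pair* if both are supported on the same cube, with densities bounded away from zero and infinity there. Let $B_{x,t}$ be the closed ball with center $x$ and radius $t$. The radius $r^P_\alpha(x)=\min\{t:P(B_{x,t})\ge\alpha\}$, familiar from [6], is 1-Lipschitz in $x$. Put

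$$D_\alpha(P\|Q)=d\int\log\frac{r_\alpha^Q(x)}{r^P_\alpha(x)}\,P(dx).\tag{2}$$

A *weighting* is a probability measure $\omega$ on $(0,1)$ whose distribution function satisfies $W(u)\le Cu$ for some $C$. The choice $k=n/2$ is the weighting $\delta_{1/2}$. Define

$$D_\omega=\int D_\alpha\,\omega(d\alpha),\qquad J_\omega(P,Q)=D_\omega(P\|Q)+D_\omega(Q\|P),\tag{3}$$

and define $\widehat D_\omega$ and $\widehat J_\omega$ in the same way from $\widehat D_{\lceil\alpha(n-1)\rceil}$. We consider permutation tests of a fixed level in $(0,1)$ that reject for large values.

**Lemma 1.** *For a regular pair, $\widehat D_\omega\to D_\omega$ and $\widehat J_\omega\to J_\omega$ in probability. The power of either test tends to one if its limit is positive, and to zero if its limit is negative.*

*Proof.* To cover relabeled data too, let the points be independent, each with law $P$ or $Q$. Suppose that the average laws of the two samples tend to mixtures $P'$ and $Q'$.

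Fix $\alpha$. For $x$ in the cube, $t\mapsto P'(B_{x,t})$ increases strictly until it reaches one, and likewise for $Q'$. By the law of large numbers, the empirical radii converge at $x$. They are 1-Lipschitz, so they converge uniformly, and their limits are bounded below. Hence $\widehat D_{\lceil\alpha(n-1)\rceil}\to D_\alpha(P'\|Q')$ in probability.

For $t$ up to the diameter of the cube, each point falls in $B_{x,t}$ with probability between $ct^d$ and $Ct^d$. By quantile coupling, $r_k(x_i)^d$ and $s_k(x_i)^d$ are therefore within constant factors of $k$-th order statistics $U_{(k)}$ of $n-1$ and $n$ uniform variables. Since $\mathbb E\log^2(nU_{(k)}/k)$ is bounded in $k$ and $n$, so is $\mathbb E\widehat D_k^2$. Thus the convergence holds in $L^1$ and can be integrated against $\omega$.

For the original labels, $(P',Q')=(P,Q)$. For a random relabeling, condition on the permutation. The proportions tend to $1/2$ in probability, so $P'=Q'$ and the limit is zero. By Markov's inequality the critical value tends to zero in probability, which gives the power. $\square$

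We say that $\omega$ is *consistent* if $J_\omega>0$ for all regular pairs with $P\ne Q$, and that it *fails* if $J_\omega<0$ for some regular pair.

Since $r_\alpha^P(x)\le t$ exactly when $P(B_{x,t})\ge\alpha$, Fubini's theorem gives

$$D_\omega(P\|Q)=d\int\!\!\int_0^\infty\big[W(P(B_{x,t}))-W(Q(B_{x,t}))\big]\frac{dt}t\,P(dx),\tag{4}$$

$$J_\omega(P,Q)=d\int\!\!\int_0^\infty\big[W(P(B_{x,t}))-W(Q(B_{x,t}))\big]\frac{dt}t\,\mu(dx),\qquad\mu=P-Q.\tag{5}$$

These integrals converge absolutely for all bounded, compactly supported densities. If $W$ is Lipschitz with derivative $w$, then

$$J_\omega=d\int_0^1K_{w,Q+s\mu}(\mu)\,ds,\qquad K_{w,R}(\mu)=\int\!\!\int_0^\infty w(R(B_{x,t}))\,\mu(B_{x,t})\frac{dt}t\,\mu(dx).\tag{6}$$

A *charge* is a signed measure $\mu$ of total mass zero with a bounded, compactly supported density. For a charge and a function $r\ge0$, let

$$g_\mu(x,t)=\int_t^\infty\mu(B_{x,s})\frac{ds}s=-\int\log\max(|x-y|,t)\,\mu(dy),\tag{7}$$

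$$N_r(\mu)=\int g_\mu(x,r(x))\,\mu(dx).\tag{8}$$

We write $N$ for $N_r$ with $r(x)=|x|$. The choice $r\equiv0$ gives the logarithmic energy, with its classical Fourier form:

$$\mathcal E(\mu)=-\iint\log|x-y|\,\mu(dx)\mu(dy)=\frac1{|S^{d-1}|}\int\frac{|\widehat\mu(\xi)|^2}{|\xi|^d}\,d\xi,\qquad\widehat\mu(\xi)=\int e^{-i\xi\cdot x}\mu(dx).\tag{9}$$

The next lemma lets us linearize $J_\omega$ without assuming that $W$ is smooth.

**Lemma 2.** *Suppose that $\omega$ does not fail. Let $\phi$ be a smooth probability density with compact support in $(0,1)$, and let $V(u)=\int W(cu)\phi(c)\,dc$. Then $v=V'$ is bounded and continuous on $(0,1]$. There is a value $v(0)=v_0\in[0,\limsup_{u\to0}W(u)/u]$ such that $K_{v,R}(\mu)\ge0$ for every charge $\mu$ and every finitely supported measure $R\ge0$ of mass at most one.*

*Proof.* The first claim follows from $v(u)=-u^{-1}\int W(cu)(c\phi(c))'\,dc$.

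Let $P,Q$ have bounded densities supported in a compact set $A$ of diameter $T$. Let $Z$ be uniform on a ball at distance more than $T$ from $A$, and let $U$ be uniform on a cube containing both. Adding $(1-c)((1-\epsilon)Z+\epsilon U)$ to $cP$ and to $cQ$ gives a regular pair, for which only $x\in A$ and $t\le T$ contribute to (5). Let $\epsilon\downarrow0$, using dominated convergence and the right-continuity of $W$. We find that (5) is nonnegative for $P,Q$ with $W(c\,\cdot)$ in place of $W$. Averaging over $c$, it is nonnegative with $V$ in place of $W$.

Now fix $\mu$ and $R$. Adding a distant atom to $R$ does not change $K_{v,R}(\mu)$, so assume that $R$ has mass one. Let $R'=(1-\epsilon)R_\delta+\epsilon U$, where $R_\delta$ is a mollification of $R$ and $U$ is uniform on a cube containing the support of $\mu$. Apply the previous paragraph to $(R'+s\mu,R')$, divide by $s^2$, and let $s\to0$ and then $\delta\to0$. This gives $K_{v,(1-\epsilon)R+\epsilon U}(\mu)\ge0$.

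Choose $T_j\to\infty$ such that $T_j^{-1}\int_0^{T_j}v(e^{-s})\,ds$ converges, and call the limit $v_0$. As $v$ is bounded, the averages of $v(e^{-s}u)$ have the same limit for every $u\in(0,1]$. Set $\epsilon=e^{-s}$ and average the last inequality over $s\in[0,T_j]$. Dominated convergence gives $K_{v,R}(\mu)\ge0$.

Finally, $v\ge0$ and $v(e^{-s})=L(s)-L'(s)$ for the bounded function $L(s)=e^sV(e^{-s})$. Hence $0\le v_0\le\limsup L\le\limsup W(u)/u$. $\square$

For $R=u\delta_0$ the lemma reads

$$v_0\,\mathcal E(\mu)+(v(u)-v_0)\,N(\mu)\ge0,\qquad0<u\le1.\tag{10}$$

**Theorem 1.** *Let $d\ge1$.*

*(a) A weighting that does not fail has a density bounded by $C_d\limsup_{u\to0}W(u)/u$, where $C_d$ depends only on $d$. In particular, $\omega$ fails if it has an atom or if $W(u)=o(u)$.*

*(b) For every weighting there is a regular pair with $D_\omega(P\|Q)<0$.*

*Proof.* (a) Since charges have mass zero, $N(\mu)=-\iint\log^+(|x-y|/|x|)\,\mu(dx)\mu(dy)$. For a unit vector $e$ and the measure $\delta_{2e}-2\delta_{3e}+\delta_{5e}$, this expression equals $-\log(3/2)$. Smoothing gives a charge with $N<0$, and (10) gives $v\le C_dv_0$ with $C_d=1+\mathcal E/|N|$. So $V$ is Lipschitz with the stated constant. As $\phi$ concentrates at 1, $V(u)\to W(u-)$, and the claim follows.

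(b) Suppose not. Then $\omega$ does not fail, so $W$ is Lipschitz. By dominated convergence, (4) is nonnegative for all bounded, compactly supported densities. Choose $u\in(0,1)$ with $W'(u)>0$, let $A_s$ be uniform on $B_{se,1}$, and for small $\epsilon$ put

$$P=uA_0+\epsilon A_{10}+(1-u-\epsilon)A_{1/\epsilon},\qquad Q=uA_0+\epsilon A_4+(1-u-\epsilon)A_{1/\epsilon}.$$

For $x$ in the support of $A_0$, the bracket in (4) is nonpositive, and it equals $W(u)-W(u+\epsilon)$ for $6<t<8$. For $x$ in the support of $A_{10}$, it is $O(\epsilon t^d)$ and vanishes for $t>8$. For $x$ in the support of $A_{1/\epsilon}$, it is $O(\epsilon)$ and vanishes unless $|t-1/\epsilon|\le12$. The last two cases contribute $O(\epsilon^2)$. Therefore $D_\omega\le-d\,uW'(u)\log(4/3)\,\epsilon+o(\epsilon)<0$, a contradiction. $\square$

Both symmetrization and averaging over a continuum of fractions are thus necessary.

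## 3 Consistent Weightings on the Line and in the Plane

**Lemma 3.** *Let $d\le2$, let $r:\mathbb R^d\to(0,\infty)$ be 1-Lipschitz, and let $\mu\neq0$ be a charge. Then $|N_r(\mu)|<\mathcal E(\mu)$.*

*Proof.* Replacing $r$ by $\min(r,T)$, with $T$ larger than the diameter of the support, does not change $N_r(\mu)$. So assume that $r$ is bounded.

First let $d=2$ and let $\mu$ be smooth. Write $g=g_\mu$ and $g_0=g(\cdot,0)$, so that $-\Delta g_0=2\pi\mu$, $g_0=O(|x|^{-1})$ and $\nabla g_0=O(|x|^{-2})$. By (7), $g(x,t)$ is the mean of $g_0$ over the circle $\partial B_{x,t}$. It therefore satisfies Darboux's equation $g_{tt}+g_t/t=\Delta g$ with $g_t(x,0)=0$. Consequently,

$$\partial_t\big(g_t^2+|\nabla g|^2\big)-2\operatorname{div}(g_t\nabla g)=-2g_t^2/t.$$

Integrate over the region $0<t<r(x)$, where $g_t=-\mu(B_{x,t})/t$ vanishes for large $|x|$. We obtain

$$\int\big(g_t^2+|\nabla g|^2+2g_t\nabla g\cdot\nabla r\big)\Big|_{t=r(x)}dx=\int|\nabla g_0|^2dx-2I,\qquad I=\int\!\!\int_0^{r(x)}\frac{\mu(B_{x,t})^2}{t^3}\,dt\,dx.\tag{11}$$

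Let $f(x)=g(x,r(x))$. Since $|\nabla r|\le1$, the integrand on the left is at least $|\nabla g+g_t\nabla r|^2=|\nabla f|^2$. Integration by parts gives $2\pi N_r=\int\nabla f\cdot\nabla g_0$ and $2\pi\mathcal E=\int|\nabla g_0|^2$. From $2|\nabla f\cdot\nabla g_0|\le|\nabla f|^2+|\nabla g_0|^2$ we conclude that

$$|N_r(\mu)|\le\mathcal E(\mu)-I/(2\pi).\tag{12}$$

For a general charge, mollify in the plane. If $d=1$, first place $\mu$ on the horizontal axis and extend $r$ to be constant vertically. In both cases the mollifications have variation at most $Ct$ on discs of radius $t$. The logarithmic singularity is thus uniformly integrable, so $\mathcal E$ and $N_r$ converge, and Fatou's lemma preserves (12).

If $I=0$, then $\mu(B_{x,t})=0$ for almost all $x$ and almost all sufficiently small $t$, because $r$ is bounded below near the support. This forces $\mu=0$. $\square$

**Theorem 2.** *Let $d\le2$. Let $\omega$ have a density $w$ of bounded variation whose total upward variation on $(0,1)$ is at most $w(1-)/2$. Then $\omega$ is consistent. In particular, every bounded nonincreasing density is consistent.*

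*Proof.* Take $w$ right-continuous, so that $w(u)=w(1-)-\int\mathbf 1\{u<\alpha\}\,dw(\alpha)$. For $R=Q+s\mu$, the inequality $R(B_{x,t})<\alpha$ means $t<r^R_\alpha(x)$. Hence

$$K_{w,R}(\mu)=w(1-)\,\mathcal E(\mu)-\int\big(\mathcal E(\mu)-N_{r_\alpha^R}(\mu)\big)\,dw(\alpha).$$

By Lemma 3, the integrand lies strictly between $0$ and $2\mathcal E(\mu)$. If $dw\ne0$, the hypothesis gives $K_{w,R}(\mu)>0$. If $dw=0$, then $K_{w,R}(\mu)=\mathcal E(\mu)>0$. Now apply (6). $\square$

On the line and in the plane, the test of [14] can therefore be repaired by symmetrizing it and averaging it over $k=1,\dots,n/2$.

## 4 Consistent Weightings in Three or More Dimensions

Let $d\ge3$ and $h=d/2$. We first diagonalize $N$ relative to $\mathcal E$. For an integer $\ell\ge0$ and complex $z$, put $a=(\ell-z)/2$ and $b=(\ell+z)/2$. With $(c)_j=c(c+1)\cdots(c+j-1)$, define

$$\Sigma=1+\sum_{j\ge1}\frac{(1-h)_j}{(1+b)_j}\,\frac a{a+j},\qquad\rho=\frac{\Gamma(1+z)\,\Gamma(a+h)\,\Sigma}{\Gamma(h)\,\Gamma(1-a)\,\Gamma(1+a)\,\Gamma(1+b)},\qquad\Lambda=\frac{\pi^h\Gamma(h)\,\Gamma(a)\Gamma(b)}{2\,\Gamma(a+h)\Gamma(b+h)}.\tag{13}$$

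We write $\rho_\ell(\tau)$ and $\Lambda_\ell(\tau)$ for the values at $z=2i\tau$ with $\tau$ real. There $b=\bar a$ and $\Lambda>0$. Note that $\rho_0(0)=1$.

**Lemma 4.** *Let $Y$ run over a real orthonormal basis of spherical harmonics, and let $\ell$ be the degree of $Y$. For a smooth charge supported away from the origin, put $M_Y(z)=\int|y|^{-z}Y(y/|y|)\,\mu(dy)$. Then*

$$\mathcal E(\mu)=\frac1\pi\sum_Y\int\Lambda_\ell\,|M_Y(2i\tau)|^2d\tau,\qquad N(\mu)=\frac1\pi\sum_Y\int(\operatorname{Re}\rho_\ell)\,\Lambda_\ell\,|M_Y(2i\tau)|^2d\tau.\tag{14}$$

*Every value $\operatorname{Re}\rho_\ell(\tau)$ is a limit of ratios $N(\mu)/\mathcal E(\mu)$. For fixed $\ell$ and $\tau\to\infty$,*

$$\rho_\ell(\tau)=(1+o(1))\,\frac{\tau^{(d-3)/2}}{\sqrt\pi\,\Gamma(h)}\,e^{i(\tau\log4-\pi(d-1)/4)}.\tag{15}$$

*Proof.* Both kernels are rotation invariant and locally square integrable. By the Funk-Hecke formula, it suffices to treat a density $f(|y|)Y(y/|y|)$ with $f\in C_c^\infty(0,\infty)$. Then $M=M_Y$ is entire and decreases rapidly in vertical strips, and $M(0)=0$ if $\ell=0$.

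*The form $\mathcal E$.* Up to a factor of modulus one, $\widehat\mu(\xi)$ equals $\Phi(|\xi|)Y(\xi/|\xi|)$, where

$$\Phi(s)=(2\pi)^h\int f(t)\,(st)^{1-h}\,\mathsf J_{\ell+h-1}(st)\,t^{d-1}dt$$

and $\mathsf J$ is the Bessel function [16, Ch. IV]. Weber's integral is $\int_0^\infty s^{z-h}\mathsf J_{\ell+h-1}(s)\,ds=2^{z-h}\Gamma(b)/\Gamma(a+h)$. It gives

$$\int_0^\infty\Phi(s)s^{z-1}ds=\pi^h2^zM(z)\,\Gamma(b)/\Gamma(a+h)$$

for $0<\operatorname{Re}z<1$, and by continuity for $\operatorname{Re}z=0$. Now (9) and Plancherel's theorem for the Mellin transform give the first formula in (14).

*The form $N$.* Let $H(y)=|y|^\ell Y(y/|y|)$. For $|x|<t$, the mean of $H(y)|y|^{2\beta}$ over $\partial B_{x,t}$ is

$$H(x)\,t^{2\beta}\,\frac{(\beta+h)_\ell}{(h)_\ell}\sum_{j\ge0}\frac{(-\beta)_j(1-\beta-h)_j}{j!\,(\ell+h)_j}\Big(\frac{|x|}t\Big)^{2j}.\tag{16}$$

Indeed, Pizzetti's formula [7] gives the spherical mean of a polynomial $F$ as $\sum_qt^{2q}\Delta^qF(x)/(4^qq!(h)_q)$. Together with $\Delta(H|y|^{2\beta})=4\beta(\beta+\ell+h-1)H|y|^{2\beta-2}$, it proves (16) for integers $\beta\ge0$. At $t=1$ both sides are real analytic in $|x|<1$, with Taylor coefficients that are polynomials in $\beta$. So (16) holds for all complex $\beta$.

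Let $-1<\operatorname{Re}z<0$. By homogeneity and rotation invariance,

$$-\int\log^+\frac{|x-y|}{|x|}\;|y|^{z-d}\,Y(y/|y|)\,dy=\nu(z)\,|x|^z\,Y(x/|x|),$$

and the integral converges absolutely. To find $\nu$, take $|x|=1$ and $\beta=-a-h$, and integrate (16) against $-|S^{d-1}|\,t^{d-1}\log t$ over $t>1$. The coefficients are $O(j^{-\operatorname{Re}z})$, and $\int_1^\infty t^{-2a-2j-1}\log t\,dt=1/(4(a+j)^2)$. Termwise integration is therefore justified and yields

$$\nu(z)=-\frac{|S^{d-1}|}{4a^2}\,\frac{(-a)_\ell}{(h)_\ell}\;{}_3F_2(a,a,a+h;\,a+1,\ell+h;\,1).$$

Kummer's transformation [1, Corollary 3.3.5] states that, when both series converge,

$${}_3F_2(A,B,C;D,E;1)=\frac{\Gamma(E)\Gamma(S)}{\Gamma(E-A)\Gamma(S+A)}\,{}_3F_2(A,D-B,D-C;D,S+A;1),$$

where $S=D+E-A-B-C$. In our case $S=1+z$, $E-A=b+h$ and $S+A=1+b$, and the new series is $\Sigma$. Using $(-a)_\ell=\Gamma(b)/\Gamma(-a)$, we get

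$$\nu(z)=\frac{\pi^h\,\Gamma(1+z)\,\Sigma}{2ab\,\Gamma(1-a)\Gamma(b+h)}=\rho\Lambda.$$

Mellin inversion gives $N(\mu)=\frac1{2\pi i}\int_{\operatorname{Re}z=-1/2}\nu(z)M(z)M(-z)\,dz$. In the strip $-1/2\le\operatorname{Re}z\le0$, the terms of $\Sigma$ are uniformly $O(j^{1/4-h})$, and $\nu$ grows at most polynomially. Its only pole there is a double pole at $z=0$ when $\ell=0$, which $M(z)M(-z)$ cancels. Moving the line to $\operatorname{Re}z=0$ and taking real parts proves the second formula in (14).

*The remaining claims.* Fix $\tau_0\ne0$ and a real $0\ne\chi\in C_c^\infty(\mathbb R)$. Define $f$ by $e^{ds}f(e^s)=\frac{\partial}{\partial s}[\chi(s/L)\cos2\tau_0s]$. This gives charges for which the integrals in (14) concentrate at $\pm\tau_0$ as $L\to\infty$. Since $\operatorname{Re}\rho_\ell$ is even, $N/\mathcal E\to\operatorname{Re}\rho_\ell(\tau_0)$. The case $\tau_0=0$ follows by continuity. Finally, $\Sigma\to1$ as $\tau\to\infty$ by dominated convergence, and Stirling's formula gives (15). $\square$

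The exponent $(d-3)/2$ in (15) makes dimension three critical. There we need a bound at every frequency.

**Lemma 5.** *If $d=3$, then $|\rho_\ell(\tau)|<1$ unless $\ell=\tau=0$.*

*Proof.* Put $s=\tau^2$. By the reflection formula,

$$|\rho_\ell|^2=\frac4{\pi^2}G_\ell\,|\Sigma|^2,\qquad G_\ell=\tau\,(\tanh\pi\tau)^{(-1)^\ell}\,\frac{|\Gamma(a+3/2)|^2}{|a|^2\,|\Gamma(a+1)|^2},$$

with values at $\tau=0$ taken by continuity. In particular,

$$G_0=\frac{(s+\frac14)\tanh^2\pi\tau}s,\qquad G_1=\frac{s(s+1)\coth^2\pi\tau}{(s+\frac14)^2},\qquad G_2=\frac{(s+\frac14)(s+\frac94)\tanh^2\pi\tau}{(s+1)^2}\le\frac{25}{16}.$$

We use the elementary bounds $1+\frac23y^2\le y^2\coth^2y\le1+y^2$. With $p=\frac14-\pi^{-2}$ and $\theta=1/(s+\frac14)$, they give

$$\frac4{\pi^2}G_0\le\frac{1+4s}{1+6.5s},\qquad G_1\le(1-p\theta)(1+\tfrac34\theta)\le\frac{(p+3/4)^2}{3p}<1.82.$$

For $\ell\ge1$ we have $|a|^2+|a+\frac32|^2\le2|a+1|^2$, so $G_{\ell+2}/G_\ell=|a|^2|a+\frac32|^2/|a+1|^4\le1$. Hence $G_\ell<1.82$ for all $\ell\ge1$.

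Next we bound $\Sigma$. The numbers $c_j=-(-\frac12)_j/j!$, $j\ge1$, are positive and sum to one, and $c_1=\frac12$. Moreover,

$$\Sigma=\sum_{j\ge1}c_j(1-e_j),\qquad e_j=\frac a{a+j}\prod_{q=1}^j\frac q{q+\bar a}.$$

From $e_1=a/|1+a|^2$ we get $|1-e_1|^2\le5/4$ in general, and $|1-e_1|\le1$ if $\ell\ge1$. For $j\ge2$,

$$|e_j|^2\le|e_2|^2\le\frac{4|a|^2}{(1+|a|^2)(4+|a|^2)^2}\le\frac1{12}.$$

So $|\Sigma|^2<1.45$ in general, and $|\Sigma|^2<1.31$ if $\ell\ge1$. For $\ell\ge1$ this gives $|\rho_\ell|^2<(4/\pi^2)(1.82)(1.31)<1$. For $\ell=0$ and $s\ge3/4$ it gives $|\rho_0|^2<(4/5.875)(1.45)<1$.

It remains to treat $\ell=0$ and $0<s\le3/4$. Here $|1-e_1|^2=1+s/(1+s)^2$. For $j\ge2$,

$$e_j=\frac{-ij\tau}{j^2+s}\prod_{q<j}\Big(1+\frac{i\tau}q\Big)^{-1},\qquad|e_j|\le\frac{|\tau|}{j\sqrt{(1+s)(1+s/4)}}\le\frac{|\tau|}{j(1+s/2)}.$$

The argument of the product has absolute value at most $|\tau|\sum_{q<j}1/q\le|\tau|j/2$. Thus $2|\operatorname{Re}e_j|\le s/(1+s/2)$, and also $|e_j|^2\le s/(4(1+s))$. By convexity,

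$$|\Sigma|^2\le1+\frac s2\Big[\frac1{(1+s)^2}+\frac1{1+s/2}+\frac1{4(1+s)}\Big].$$

After multiplication by $1+4s$, the three terms in brackets are at most $4/3$, $32/11$ and $4/7$, whose sum is less than 5. Hence $|\Sigma|^2<(1+6.5s)/(1+4s)$, as required. $\square$

For $d=3$, define

$$\eta=-\inf_{\ell,\tau}\operatorname{Re}\rho_\ell(\tau),\qquad\kappa=1+1/\eta.\tag{17}$$

Lemma 5 and (15) give $2/\pi\le\eta\le1$, so $2\le\kappa\le1+\pi/2$.

**Corollary 1.** *If $d\ge4$, the ratio $N/\mathcal E$ is unbounded above and below on nonzero charges. If $d=3$, then $-\eta<N/\mathcal E<1$ for every nonzero charge, and both bounds are sharp.*

*Proof.* Unboundedness and sharpness follow from Lemma 4.

Let $d=3$. Any charge is the almost everywhere limit of uniformly bounded smooth charges $\mu_q$ that vanish near the origin and are supported in a common compact set. Then $\mathcal E(\mu_q-\mu)\to0$, $N(\mu_q)\to N(\mu)$, and the functions $M_Y(2i\tau)$ converge pointwise. They are also Cauchy in the weighted $L^2$ space of (14). Since $|\rho_\ell|\le1$, formula (14) extends to all charges.

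Each $\operatorname{Re}\rho_\ell$ is real analytic, and it is nonconstant by (15). It therefore lies in $(-\eta,1)$ almost everywhere, which gives the strict inequalities. $\square$

**Theorem 3.** *(a) If $d\ge4$, the uniform weighting is consistent and every other weighting fails.*

*(b) If $d=3$, the weightings with density*

$$w(\alpha)=w_0+(w_1-w_0)\alpha,\qquad w_0+w_1=2,\qquad0\le w_1\le\kappa w_0,$$

*are consistent and every other weighting fails.*

*Proof.* (a) For $w\equiv1$, (6) gives $J_\omega=d\,\mathcal E(P-Q)>0$. If $\omega$ does not fail, (10) and Corollary 1 force $v\equiv v_0$. So $V$ is linear for every $\phi$. Letting $\phi$ concentrate at 1 gives $W(u)=u$.

(b) *Sufficiency.* For affine $w$, the form $K_{w,R}$ is affine in $R$:

$$K_{w,R}(\mu)=\int\big[w_0\,\mathcal E(\mu)+(w_1-w_0)\,N_{|\cdot-p|}(\mu)\big]\,R(dp).$$

The function $s\mapsto w_0+(w_1-w_0)s$ is nonnegative at $-\eta$ and at $1$, and positive at $0$. It is therefore positive on $(-\eta,1)$. By Corollary 1, applied to translates of $\mu$, the bracket is positive. Now apply (6).

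*Necessity.* Suppose that $\omega$ does not fail. Let $p=(1,0,0)$, and apply Lemma 2 to $R=u_1\delta_p+u_2\delta_{-p}$, where $u_1,u_2>0$ and $u_1+u_2\le1$. Put

$$r(x)=\max(|x-p|,|x+p|)=\sqrt{1+2|x_1|+|x|^2},\qquad\gamma=v(u_1+u_2)-v(u_1)-v(u_2)+v_0.$$

Then, for every charge,

$$0\le K_{v,R}=v_0\mathcal E+(v(u_1)-v_0)N_{|\cdot-p|}+(v(u_2)-v_0)N_{|\cdot+p|}+\gamma N_r\le C\mathcal E+\gamma N_r,\tag{18}$$

where the last step uses Corollary 1. We show that the corner of $r$ along $x_1=0$ forces $\gamma=0$.

Let $\chi$ be a smooth probability density supported in $B=B_{0,1/10}$, and let $\mu_2$ have density $\chi-\chi(\cdot-(0,3,0))$. Let $\mu_1$ be any charge supported in $B$. For $|x|\le4$ the ball $B_{x,r(x)}$ contains $B$, so $g_{\mu_1}(x,r(x))=0$. Hence

$$N_r(\mu_1+\mu_2)=N_r(\mu_2)+\int F\,d\mu_1,\qquad F(x)=g_{\mu_2}(x,r(x)).$$

For $x\in B$, the ball $B_{x,r(x)}$ contains the positive part of $\mu_2$ and misses its negative part. By (7), $F+\log r$ is smooth on $B$.

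Take $\mu_1$ with density $\psi''(x_1)\zeta(x_2,x_3)$. Here $\psi\in C_c^\infty(-\frac1{20},\frac1{20})$, and $\zeta$ is a fixed smooth probability density supported in the centered disc of radius $\frac1{20}$. The derivative $\partial_1F$ jumps by $-2/(1+x_2^2+x_3^2)$ across $x_1=0$. Integrating by parts twice, and using (9), we obtain

$$\int F\,d\mu_1=-c\,\psi(0)+O(\|\psi\|_2),\qquad\mathcal E(\mu_1)\le C\int|\xi_1|\,|\widehat\psi(\xi_1)|^2d\xi_1,$$

with $c>0$.

Point evaluation is unbounded on the Sobolev space $H^{1/2}(\mathbb R)$, because $\int(1+|\xi|)^{-1}d\xi=\infty$. Multiplication by a smooth cutoff shows that it remains unbounded on our functions $\psi$. We can therefore send $N_r(\mu_1+\mu_2)$ to either $+\infty$ or $-\infty$ while $\mathcal E(\mu_1+\mu_2)\le2\mathcal E(\mu_1)+2\mathcal E(\mu_2)$ stays bounded. By (18), $\gamma=0$.

So $v-v_0$ is additive and continuous on $(0,1]$, hence linear, and $V$ is a polynomial of degree at most two. Letting $\phi$ concentrate at 1, the same holds for $W$, so $\omega$ has an affine density $w$. Then $v(u)=\int c\,w(cu)\phi(c)\,dc$ and $v_0=v(0+)$. In the same limit, (10) at $u=1$ becomes $w_0\mathcal E+(w_1-w_0)N\ge0$. The sharpness in Corollary 1 gives $0\le w_1\le\kappa w_0$. $\square$

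## 5 Examples

Our first example is an explicit alternative for $k=n/2$. On a line in $\mathbb R^d$, take

$$P=\tfrac15(\delta_0+\delta_2+\delta_5+2\delta_{10}),\qquad Q=\tfrac15(\delta_0+2\delta_3+2\delta_{10}).$$

The median distances are as follows.

| $x$ | 0 | 2 | 3 | 5 | 10 |
|---|---|---|---|---|---|
| $r^P_{1/2}(x)$ | 5 | 3 | 3 | 5 | 5 |
| $r^Q_{1/2}(x)$ | 3 | 2 | 3 | 5 | 7 |

By (2),

$$D_{1/2}(P\|Q)=\frac d5\log\frac{98}{125}<0,\qquad D_{1/2}(Q\|P)=\frac d5\log\frac{125}{147}<0.$$

Spread each atom over a ball of radius $\delta<1/6$, and mix in a uniform distribution on a fixed enclosing cube with weight $\delta$. The median distances change by at most $\delta$, so both signs persist for small $\delta$. The resulting regular pair is at total variation distance close to $2/5$. Yet, by Lemma 1, the power of the $k=n/2$ test tends to zero, whichever sample comes first.

Our second example concerns a single $k$ at a finite sample size. Take $n=m+1$ in (1), so that both neighbor searches use $m$ points and the estimate has mean zero when $P=Q$.

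**Corollary 2.** *Let $1\le k\le m$, and compute each estimate from $m+1$ points of its first argument and $m$ points of its second. Then*

$$\mathbb E\widehat D_k(P\|Q)+\mathbb E\widehat D_k(Q\|P)\ge0$$

*for all regular pairs if and only if $k=1$ and one of the following holds: $d\le2$; $d=3$ and $m\le2$; or $m=1$. In these cases equality requires $P=Q$.*

*Proof.* Given $x_i$, the distances $r_k(x_i)$ and $s_k(x_i)$ are distributed as $r^P_\alpha(x_i)$ and $r^Q_\alpha(x_i)$, with $\alpha$ drawn from $\omega=\mathrm{Beta}(k,m+1-k)$. The sum is therefore $J_\omega(P,Q)$.

If $k\ge2$, then $W(u)=O(u^2)$ and $\omega$ fails by Theorem 1. If $k=1$, the density $m(1-\alpha)^{m-1}$ is nonincreasing. It is affine only for $m\le2$ and constant only for $m=1$. Theorems 2 and 3 complete the proof. $\square$

## 6 Conclusions

With $k$ proportional to $n$, the $k$-nn divergence estimate can have a negative limit, and its two-sample test is then inconsistent. A repair by averaging must symmetrize the estimate and include arbitrarily small fractions $k/n$. There is an infinite-dimensional family of such repairs for $d\le2$, a segment for $d=3$, and a single one for $d\ge4$. In that last case, the only way to make the average consistent is to turn it into the logarithmic MMD.

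Several questions remain open. For $d\le2$, the necessary condition of Theorem 1 and the sufficient condition of Theorem 2 do not meet. We have no closed form for the infimum in (17). Weights with $W(u)/u$ unbounded, which emphasize the convergent regime $k=o(n)$, lie outside our classification. We have also not treated the mutual information test of [14].
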